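\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Exponential Lower Bounds for the Log-Exponential Newton-CG Algorithm for the Smallest Enclosing Ball Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case complexity of the inexact Newton-CG algorithm of Liu, Diao, Ye, and Liu for the smallest enclosing ball (SEB) problem. The algorithm minimizes the log-exponential aggregation function for decreasing smoothing parameters, with warm starts. We prove that none of the standard line searches makes it a polynomial algorithm. First, there are five balls in $\mathbb{R}^3$ on which every descent rule with bounded step sizes needs $\Omega(\mu^{-1/4}/\sqrt{\ln(1/\mu)})$ iterations at the smoothing parameter $\mu$. This number is exponential in the input length. Second, there are $4n$ points in $\mathbb{R}^n$, of polynomial input length, on which the exact line search and every strong Wolfe line search need $2^{\Omega(n)}$ iterations. The second result comes from a Klee--Minty theorem for Newton's method. We construct a strongly convex quadratic plus $2n$ exponentials of affine functions on which Newton's method with exact line search runs a binary counter. The same holds for ridge logistic regression with offsets.
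\end{abstract}

\section{Introduction}
Given $m$ balls in $\mathbb{R}^n$ with centers $c_i$ and radii $r_i\ge0$, the smallest enclosing ball (SEB) problem asks for
\begin{equation}\label{seb}
f^*=\min_{x\in\mathbb{R}^n}f(x),\qquad f(x)=\max_{1\le i\le m}\{\|x-c_i\|+r_i\}.
\end{equation}
It occurs in facility location, classification, and clustering, often with large $m$ and $n$; see \cite{ZTS,LY} and the references there.

Problem \eqref{seb} is a second order cone program, so interior point methods solve it to accuracy $\epsilon$ in a number of iterations polynomial in $m$, $n$, and $\ln(1/\epsilon)$. For points, core-set and accelerated first order methods \cite{BC,CJJS} have cheaper iterations, but their bounds contain a power of $1/\epsilon$. Smoothing methods aim at cheap iterations and high accuracy together. Zhou, Toh, and Sun \cite{ZTS} replaced $f$ by its log-exponential aggregation function and drove the smoothing parameter $\mu$ to zero. Liu, Diao, Ye, and Liu \cite{LDYL} solved the smoothed problems by a Newton-CG algorithm that omits terms of negligible weight; see \cite{XY} for a related method. They proved global convergence and reported very good running times, but gave no bound on the number of iterations.

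Whether smoothing Newton methods can be polynomial is an old question. Dai, Diao, Liu, and Zhang \cite{DDLZ} recently answered it affirmatively for a path-following method based on the Chen--Harker--Kanzow--Smale (CHKS) function. For the log-exponential function, the analyses based on Hessian stability \cite{Bach,KSJ} give bounds that grow at least like a power of $1/\mu$. One might hope that warm starts and a good line search remove this dependence, since Newton's method with exact line search performs well on closely related functions \cite{SS}.

The known bad examples for Newton's method do not decide the matter. Those in \cite{CGT,Mas,JT} use specially built functions that are not strongly convex. The oracle lower bounds in \cite{ASS} need a dimension at least as large as the number of iterations. Moreover, all of them choose the starting point freely. In a smoothing algorithm, each stage starts at an approximate minimizer of the preceding one.

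The goal of this paper is to decide whether the algorithm of \cite{LDYL} is polynomial, either with its own line search or with another standard one. The answer is negative. Our contributions are as follows.
\begin{itemize}
\item \emph{Bounded step sizes.} Five balls in $\mathbb{R}^3$ force $\Omega(\mu^{-1/4}/\sqrt{\ln(1/\mu)})$ iterations in one stage (Theorem \ref{thmA}). This covers Armijo backtracking, its nonmonotone variants, and even step sizes chosen with full knowledge of the instance.
\item \emph{Exact and strong Wolfe line searches.} For $n=4K+2$, a set of $4n$ points with $O(n^4)$ digits per coordinate forces $2^K$ iterations in one stage (Theorem \ref{thmB}). This is our main result.
\item \emph{Newton's method in general.} With these line searches, Newton's method can need exponentially many iterations merely to halve the optimality gap of a ridge-regularized sum of exponentials or of logistic losses (Theorem \ref{counter} and Corollary \ref{logistic}).
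\end{itemize}
The bounds hold with or without the omission of small terms, and however accurately the Newton equations are solved within the tolerance of \cite{LDYL}.

The first construction is a quantitative relative of the Maratos effect \cite{Mar}, in which tangent steps leave a curved constraint. The second borrows the deformed cube of Klee and Minty \cite{KM,AZ} and the idea of simulating a binary counter from Friedmann \cite{Fri} and Fearnley \cite{Fea}. Related exponential bounds are known for Wolfe's minimum norm point method \cite{DHR} and, with data of exponential length, for log-barrier methods \cite{ABGJ}. The new ingredient here is that a line search stores a number in the weight of the exponential term that stops it. This number later acts as a timer.

Section \ref{review} recalls the algorithm, and Section \ref{bounded} treats bounded step sizes. Section \ref{seccounter} builds the counter, which Section \ref{embed} realizes as an SEB instance. Section \ref{concl} concludes the paper.

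\section{Review of the Inexact Newton-CG Algorithm}\label{review}
For $\mu>0$, let
\[
f_i(x;\mu)=\sqrt{\|x-c_i\|^2+\mu^2}+r_i,\qquad f(x;\mu)=\mu\ln\sum_{i=1}^m e^{f_i(x;\mu)/\mu}.
\]
The function $f(\cdot;\mu)$ is convex. Its gradient is $\sum_i\lambda_i\nabla f_i$, where the weights $\lambda_i(x;\mu)=e^{(f_i(x;\mu)-f(x;\mu))/\mu}$ sum to one. Given $\epsilon_3\in[0,1]$, let $S=\{i\mid\lambda_i(x;\mu)\ge\mu\epsilon_3/(10m)\}$. We write $\tilde g$ and $\tilde H$ for the gradient and Hessian at $x$ of $\mu\ln\sum_{i\in S}e^{f_i/\mu}$, with $S$ held fixed. For $\mu\le1$, \cite[Theorem 3.1]{LDYL} gives
\begin{equation}\label{trunc}
\|\nabla f(x;\mu)-\tilde g\|\le\mu\epsilon_3/5 .
\end{equation}

\begin{algorithm}[h]\caption{(Inexact Newton-CG \cite{LDYL})}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x=0$.
\FOR{stage $k=0,1,2,\ldots$}
\STATE Set $\mu=10^{-k}$, and choose $\epsilon_2\in[0,\mu]$ and $\epsilon_3\in[0,1]$.
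\REPEAT
\STATE Apply CG, started at zero, to $\tilde Hd=-\tilde g$. Take any CG iterate $d$ with $\|\tilde Hd+\tilde g\|\le\min\{1/2,\|\tilde g\|^{1/2}\}\|\tilde g\|$.
\STATE Choose a step size $t$, set $x=x+td$, and recompute $\tilde g$ and $\tilde H$.
\UNTIL{$\|\tilde g\|\le\epsilon_2$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The starting point, the schedule, and the CG tolerance are those of \cite{LDYL}. The experiments there use $\epsilon_2=\mu/10$ down to a fixed floor, which has to be removed for convergence. We consider two classes of step size rules.
\begin{itemize}
\item[(B)] $0\le t\le\bar t$ for a constant $\bar t$, and $f(x+td;\mu)$ does not exceed the value of $f(\cdot;\mu)$ at the first point of the stage.
\item[(W)] $t\ge0$ and $|\nabla f(x+td;\mu)^Td|\le\sigma|\nabla f(x;\mu)^Td|$ for a constant $\sigma\in[0,1)$.
\end{itemize}
The Armijo backtracking of \cite{LDYL} satisfies (B). The exact line search and every strong Wolfe line search \cite{NW} satisfy (W).

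We use two facts repeatedly. First, by \eqref{trunc}, the last point of a stage satisfies
\begin{equation}\label{stop}
\|\nabla f(x;\mu)\|\le2\mu .
\end{equation}
Second, all our instances are symmetric under $x_n\mapsto-x_n$. At a point of the hyperplane $x_n=0$, the set $S$ is then symmetric, $\tilde g$ lies in the hyperplane, and $\tilde H$ maps the hyperplane into itself. Hence all CG iterates, and all iterates of Algorithm \ref{alg}, lie in this hyperplane. We restrict all functions to it.

\section{Lower Bound for Bounded Step Sizes}\label{bounded}
Fix a large $k$, and let $\mu=10^{-k}$ and $M=\mu^{-1/2}$. In this section, $o(1)$ refers to $k\to\infty$. Consider the five balls
\begin{equation}\label{five}
\begin{array}{ll}
c_{1,2}=(2\sqrt\mu,\,0,\,\pm1),& r_{1,2}=21\mu/2,\\
c_{3,4}=(2\sqrt\mu,\,\sqrt\mu,\,\pm1),\quad& r_{3,4}=0,\\
c_5=0,& r_5=1-\sqrt\mu .
\end{array}
\end{equation}
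Write $x=(\sqrt\mu z,0)$ with $z\in\mathbb{R}^2$, and let $\vartheta$ be the polar angle of $z$. The fifth ball confines $z$ to the unit disk. We will see that lowering the parameter from $10\mu$ to $\mu$ moves the minimizer along the unit circle, and that the iterates must follow the circle.

For $\gamma\in\{1,10\}$ and $\|z\|\le2$, we have
\begin{align*}
(f_{1,2}(x;\gamma\mu)-1)/\mu&=\tfrac12\|z-(2,0)\|^2+\tfrac{21}{2}+O(\mu),\\
(f_{3,4}(x;\gamma\mu)-1)/\mu&=\tfrac12\|z-(2,1)\|^2+O(\mu),\\
(f_5(x;\gamma\mu)-1)/\mu&=M\big(\sqrt{\|z\|^2+\gamma^2\mu}-1\big).
\end{align*}
The error terms also bound the first two derivatives in $z$. Hence, at the parameter $\gamma\mu$,
\begin{equation}\label{odds}
\pi:=\frac{\lambda_3+\lambda_4}{1-\lambda_5}=\frac1{1+e^{(10+z_2)/\gamma}}+O(\mu),\qquad
\ln\frac{\lambda_5}{1-\lambda_5}=\frac M\gamma(\|z\|-1)+O(1).
\end{equation}

\begin{lemma}\label{ends}
Suppose $\|\nabla f(x;\gamma\mu)\|\le2\gamma\mu$. Then $M(1-\|z\|)=\gamma\ln M+O(1)$ and $z_1>0$. Moreover, $\tan\vartheta\in[0.12,0.15]$ if $\gamma=10$, and $|\tan\vartheta|\le0.001$ if $\gamma=1$.
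\end{lemma}
\begin{proof}
For $i\le4$,
\[
f_5(x;\gamma\mu)-f_i(x;\gamma\mu)\ge\|x\|+1-\sqrt\mu-\sqrt{1+100\mu^2+(\|x\|+3\sqrt\mu)^2}-11\mu .
\]
The right side increases with $\|x\|$ and equals $\sqrt\mu-O(\mu)$ at $\|z\|=2$. So $\|z\|\ge2$ would give $\lambda_5=1-o(1)$ and $\|\nabla f\|=1-o(1)$. Thus $\|z\|<2$, and the assumption implies
\begin{equation}\label{stat}
(1-\lambda_5)\big(z-(2,\pi)\big)+\frac{M\lambda_5\,z}{\sqrt{\|z\|^2+\gamma^2\mu}}=O(1/M).
\end{equation}
If $\|z\|\le1/2$, then $M\lambda_5=o(1)$ by \eqref{odds}, which contradicts \eqref{stat}. Hence $\|z\|>1/2$, and \eqref{stat} gives $M\lambda_5=O(1)$. By \eqref{odds} we get $\|z\|\le1$, and then \eqref{stat} gives $M\lambda_5=\Theta(1)$. This and \eqref{odds} determine $\|z\|$.

Finally, \eqref{stat} shows that $z$ is within $o(1)$ of a positive multiple of $(2,\pi)$. Since $|z_2|\le1$, we have $\pi\in[0.249,0.29]$ for $\gamma=10$, and $\pi\le0.0002$ for $\gamma=1$.
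\end{proof}

\begin{lemma}\label{radial}
Under rule (B), every iterate of stage $k$ satisfies $z_1\ge0.97$ and $\|z\|\le1+O(1/M)$. Let $d$ be its search direction in the variable $z$, and let $\alpha=z^Td/\|z\|$. If $\alpha<0$, then
\[
\alpha\ge-4/M\qquad\text{and}\qquad M(1-\|z\|)\le2\ln M+O(1).
\]
\end{lemma}
\begin{proof}
Let $V=(f_5-1)/\mu$ and $E=\ln\sum_{i\le4}e^{(f_i-1)/\mu}$, all at the parameter $\mu$. Then $(f(x;\mu)-1)/\mu=E-\ln(1-\lambda_5)$, and for $\|z\|\le2$,
\[
E=\tfrac12\|z-(2,0)\|^2+\tfrac{21}2+\ln2-\ln(1-\pi)+O(\mu).
\]
By \eqref{stop} and Lemma \ref{ends} with $\gamma=10$, the first point of the stage has $\lambda_5(x;\mu)=o(1)$ and $\frac12\|z-(2,0)\|^2=\frac52-2\cos\vartheta+o(1)\le0.523$. Rule (B) therefore gives $V\le O(1)$ at every iterate, so $\|z\|\le1+O(1/M)$. It also gives
\[
\tfrac12\|z-(2,0)\|^2-\ln(1-\lambda_5)\le0.525 .
\]
Hence $\lambda_5\le0.03$ and $z_1\ge0.975$. Note that $\nabla E=z-(2,\pi)+O(\mu)$ and $\pi\le0.0002$. With $u=z/\|z\|$, we obtain
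\[
\|\nabla E\|\le1.03,\qquad u^T\nabla E\le-0.9,\qquad\|\nabla^2E-I\|\le0.001 .
\]

The first four weights are bounded below by a positive constant, so only the fifth ball can be omitted. Put $\lambda=0$ if it is omitted and $\lambda=\lambda_5$ otherwise. With $v=\nabla V-\nabla E$, the Newton equation in $z$ is $Hd=-g$, where
\[
g=M\tilde g=(1-\lambda)\nabla E+\lambda\nabla V,\qquad H=(1-\lambda)\nabla^2E+\lambda\nabla^2V+\lambda(1-\lambda)vv^T .
\]
The vector $\nabla V$ is a positive multiple of $u$, of length between $(1-o(1))M$ and $M$. The matrix $\nabla^2V\succeq0$ has $u$ as an eigenvector, and its other eigenvalue is $(1+o(1))M$. Using $(v^Tw)^2\ge\frac12(\nabla V^Tw)^2-1.1\|w\|^2$, we get $H\succeq0.9(1+\lambda M)I$. Also $\|g\|\le1.03+\lambda M$, so $\|\tilde g\|\le0.04$. It follows that $\|Hd+g\|\le0.2\|g\|$ and $\|d\|\le2$. Thus
\[
u^THd\ge-u^Tg-0.2\|g\|\ge0.66-1.2\lambda M .
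\]
If $\alpha<0$, then $u^T\nabla^2E\,d\le0.002$ and $u^T\nabla^2V\,d\le0$. Therefore
\[
\lambda(1-\lambda)(u^Tv)(v^Td)\ge0.6-1.2\lambda M .
\]
Since $u^Tv=(1+o(1))M$ and $|v^Td|\le3M$, this implies both $\lambda=\Omega(M^{-2})$ and $v^Td\ge-1.3$. The first fact and \eqref{odds} bound $1-\|z\|$. The second gives $\|\nabla V\|\alpha=v^Td+\nabla E^Td\ge-3.4$.
\end{proof}

\begin{theorem}\label{thmA}
There is a constant $c>0$ such that the following holds for every $\bar t$ and all sufficiently large $k$. Run Algorithm \ref{alg} on the instance \eqref{five}, with any step sizes that satisfy (B). Then stage $k$ cannot be completed in fewer than $c\,10^{k/4}/\sqrt k$ iterations, and during these iterations $f(x)-f^*\ge10^{-k}/200$.
\end{theorem}
\begin{proof}
Let $\delta=11\ln M/M$. By Lemma \ref{ends}, stage $k$ starts with $\|z\|\ge1-\delta$. Suppose an iterate satisfies this inequality. Let $\alpha$ and $\beta$ be the radial and tangential components of $d$. By Lemma \ref{radial} and $t\le\bar t$, we have $\|z\|+t\alpha\ge1-\delta$, whatever the sign of $\alpha$. Moreover,
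\[
\|z+td\|^2=(\|z\|+t\alpha)^2+t^2\beta^2\le1+O(1/M).
\]
Hence the next iterate also has norm at least $1-\delta$, and $t^2\beta^2\le3\delta$. So each iteration changes $\vartheta$ by $O(\sqrt\delta)$.

Initially $\tan\vartheta\ge0.12$. Thus $\tan\vartheta\ge0.1$ for $\Omega(\delta^{-1/2})=\Omega(10^{k/4}/\sqrt k)$ iterations. By Lemma \ref{ends} with $\gamma=1$, the stage does not end during them. At these iterates $f(x)\ge1+\mu(13-2\cos\vartheta-o(1))\ge1+11.009\mu$. On the other hand, the point $z=(1,0)$ shows that $f^*\le1+(11+o(1))\mu$.
\end{proof}

For even $k$, the data \eqref{five} have $O(k)$ decimal digits. So the bound is exponential in the input length and in the number of digits requested.

\section{A Binary Counter for Newton's Method}\label{seccounter}
Rule (W) allows unbounded steps, and sets of points do not produce a round wall like that of the fifth ball. A different construction is needed. In this section we give it for a quadratic plus a sum of exponentials.

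From now on $\sigma$ is fixed and $K$ is a large integer. The symbol $o(1)$ refers to $K\to\infty$, uniformly over all steps, and implied constants depend only on $\sigma$.

\subsection{The function}
Define
\[
\Lambda=2^K,\quad T_j=\Lambda^{j-4K-2}\ (0\le j\le4K),\quad\Gamma=\Lambda^{12K},\quad A=\Lambda^{20K},\quad R=A^{5K},\quad D=R^{4K}.
\]
Note that $T_{4K}=\Lambda^{-2}$ and $\ln D=O(K^4)=o(\Lambda)$.

The variable $z$ has $4K$ coordinates, grouped into $K$ \emph{bits}. Bit $l$ consists of three \emph{switches}, with indices $3l-2$, $3l-1$, $3l$, and one \emph{clock}, with index $-l$. Set
\[
\begin{array}{llll}
W_j=R^j,&q_j=T_0^2\Lambda^{-j},&b_j=1+q_j&\text{for a switch }j,\\
W_{-l}=1,&q_{-l}=1,&b_{-l}=1/T_{4l-2}\quad&\text{for a clock }-l,
\end{array}
\]
and $h_{3l-2}=h_{3l-1}=T_{4l-3}$, $h_{3l}=T_{4l-1}$. For each bit $l$, define vectors $U^1,U^2,U^3$ by the following table, all other entries being zero.
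\[
\begin{array}{l|ccc}
j&U^1_j&U^2_j&U^3_j\\\hline
\text{a switch of a bit below }l&-\Gamma-1&-b_j-h_j&0\\
\text{the clock of a bit below }l&0&\Lambda-b_j&0\\
\text{the clock }-l&-(\Gamma+1)b_j&-b_j-1/T_{4l}&-b_j-1/T_{4l}
\end{array}
\]
Let $\kappa$ be the matrix whose rows $3l-1$, $3l-2$, and $3l$ are $U^1$, $U^2-U^1$, and $U^3-U^2$, respectively. Its clock rows are zero. Then $|\kappa_{ji}|,\,b_j,\,1/q_j\le A$, and $\kappa_{ji}\ne0$ implies $W_i/W_j\le1/R$.

Each coordinate has a lower and an upper \emph{wall},
\[
a_j^-(z)=-z_j,\qquad a_j^+(z)=z_j-1-\sum_i\kappa_{ji}\frac{W_i}{W_j}z_i ,
\]
with \emph{loads} $\omega_j^\pm(z)=e^{Da_j^\pm(z)}$. The walls bound a slightly deformed unit cube. Our function is
\begin{equation}\label{G}
G(z)=\sum_jW_j\Big(\frac{q_j}2z_j^2-b_jz_j+\frac{\omega_j^-(z)+\omega_j^+(z)}D\Big).
\end{equation}
It is a quadratic with Hessian $Q=\mathrm{diag}(W_jq_j)$ plus $8K$ terms $e^{u_i(z)}$ with $u_i$ affine. The coefficients in \eqref{G} are rational numbers with $O(K^4)$ digits. Let $\mathcal C$ be the convex set where all loads are at most $D$. On $\mathcal C$,
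\begin{equation}\label{crude}
\|z\|_\infty\le2,\qquad I\preceq Q\preceq DI,\qquad e^{u_i}\le D,\qquad\|\nabla u_i\|\le2D,\qquad\|\nabla G\|\le D^2 .
\end{equation}
The starting point $z^0$ is defined by $\omega_j^-=h_j$ for the switches and $\omega_j^-=D^{-3}$ for the clocks.

The mechanism is as follows. Regard the sum of the step sizes as time. When a coordinate runs into a wall, the line search stops where the load matches the force on that coordinate. The large curvature of the wall then holds the coordinate in place. If the force is later reversed, the wall lets go after a time of about load divided by force. A switch held at its upper wall changes the forces on the lower bits, through $\kappa$.

\subsection{Analysis of one step}
We allow some inexactness, which will be needed in Section \ref{embed}. A step from $z\in\mathcal C$ to $z+td$, $t\ge0$, is \emph{admissible} if
\begin{itemize}
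\item[(A1)] $\|\nabla^2G(z)d+\nabla G(z)\|\le1/D$, and
\item[(A2)] $|\psi(t)|\le\sigma|\psi(0)|$ for some nondecreasing function $\psi$ on $[0,\infty)$ such that $|\psi(\tau)-\nabla G(z+\tau d)^Td|\le1$ whenever $\tau\in[0,1]$ and $z+\tau d\in\mathcal C$.
\end{itemize}
In particular, an exact Newton step on $G$ with rule (W) is admissible.

A wall is \emph{active} if its load lies in $[1/A,A]$, and \emph{inactive} if its load is at most $D^{-2}$. A coordinate is \emph{free} if both of its walls are inactive. It is \emph{low} (\emph{high}) if its lower (upper) wall is active and the other is inactive. A point is \emph{regular} if every coordinate is free, low, or high. At a regular point, the \emph{forces} are defined by the triangular system
\begin{equation}\label{force}
\phi_j=b_j+\sum_{i\text{ high}}\kappa_{ij}(\phi_i-q_i).
\end{equation}
The \emph{rate} of an active wall with load $\omega$ is $r=(\phi_j-q_j)/\omega-1$ if its coordinate $j$ is high, and $r=-\phi_j/\omega-1$ if $j$ is low. We write $\dot a$ for the derivative of a wall $a$ along $d$.

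\begin{lemma}\label{direction}
Let $z$ be regular, let $d$ satisfy (A1), and put $\Xi=A^{2K+4}$. Then $\|d\|_\infty\le\Xi$. Every free coordinate has $|q_j(z_j+d_j)-\phi_j|\le A^{-2}$. Every active wall has $|\dot a|\le A\Xi/D$ and $|D\dot a-r|\le1/A$.
\end{lemma}
\begin{proof}
Let $y_j^\pm=\omega_j^\pm(1+D\dot a_j^\pm)$. Dividing component $j$ of (A1) by $W_j$ gives
\begin{equation}\label{newton}
\Big|q_j(z_j+d_j)+y_j^+-y_j^--b_j-\sum_i\kappa_{ij}y_i^+\Big|\le\frac1D .
\end{equation}
Let $X=2+\|d\|_\infty+\max|y|$, the maximum being over the active walls. An inactive wall has $|y|\le3X/D$. An active wall has $|a|\le AX/D$ and $|\dot a|=|y/\omega-1|/D\le AX/D$. Hence $|z_j+d_j|\le2AX/D$ for low $j$, and $|z_j+d_j-1|\le5KAX/R$ for high $j$. In both cases $|d_j|\le X/2$.

Define $v_j$ as $q_j(z_j+d_j)$, $-y_j^-$, or $y_j^++q_j$ according as $j$ is free, low, or high. Then \eqref{newton} becomes
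\[
\Big|v_j-b_j-\sum_{i\text{ high}}\kappa_{ij}(v_i-q_i)\Big|\le\frac{A^2X}R .
\]
A chain of nonzero entries of $\kappa$ has length at most $K$. So the inverse of the triangular system \eqref{force} has $\infty$-norm at most $(K+1)(3KA)^K\le A^{2K}$. Consequently,
\[
\|\phi\|_\infty\le A^{2K+2},\qquad\|v-\phi\|_\infty\le A^{2K+2}X/R .
\]
The definition of $v$ gives $X\le5+(A+1)\|v\|_\infty+X/2$. Together these inequalities yield $X\le\Xi$, and then $\|v-\phi\|_\infty\le A^{4K+6}/R\le A^{-2}$. All claims follow.
\end{proof}

A free coordinate has \emph{speed} $\nu_j=|\phi_j|/q_j$ and \emph{power} $W_jq_j\nu_j^2$. Its \emph{target} is its upper wall if $\phi_j>0$, and its lower wall otherwise.

\begin{lemma}\label{step}
Let $z$ be regular, and suppose the following.
\begin{itemize}
\item[(i)] Every free coordinate has $\nu_j\ge\Lambda$ and $T_0\le|\phi_j|\le1/T_0$, and its target has $a(z)=-1+o(1)$.
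\item[(ii)] One free coordinate $p$, the \emph{leader}, exceeds each other free coordinate by a factor of at least $\Lambda/2$ in both speed and power.
\item[(iii)] The rates of the active walls are bounded above by a constant.
\end{itemize}
Then every admissible step has $t=(1+o(1))/\nu_p$. After it, the target of $p$ has a load between $\frac{1-\sigma}2|\phi_p|$ and $2|\phi_p|$, and all other inactive walls are still inactive. Each active load is multiplied by $e^{t(r+o(1))}$. Each free coordinate moves by $(1+o(1))t\phi_j/q_j$, and every other coordinate moves by $o(t)$.
\end{lemma}
\begin{proof}
By Lemma \ref{direction} and (i), free coordinates have $d_j=(1+o(1))\phi_j/q_j$. For every $j$ we have $|\dot a_j^+-d_j|\le4KA\Xi/R=o(1)$, so the other coordinates have $d_j=o(1)$.

Let $\omega(\tau)$ be the load of the target of $p$ at $z+\tau d$, and define $\hat t$ by $\omega(\hat t)=3|\phi_p|$. Then $\hat t=(1+o(1))/\nu_p=o(1)$. On $[0,\hat t]$, all coordinates except $p$ move by $o(1)$, and the wall behind a free coordinate recedes. So every inactive wall except the target of $p$ stays inactive. By (iii), the active loads at most double. In particular, the segment lies in $\mathcal C$.

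A wall of coordinate $j$ contributes $W_j\omega\dot a$ to the derivative of $G$ along $d$, and $W_jD\omega\dot a^2$ to the second derivative. For a wall that is active at $z$, and for any wall while it is inactive, both quantities are $O(R^{3K}A^3\Xi^2/D)=o(1/K)$ on the segment. Hence (A1) gives $\nabla G(z)^Td=-d^TQd+o(1)$, and
\begin{equation}\label{slope}
\nabla G(z+\tau d)^Td=-(1-\tau)d^TQd+(1+o(1))W_p\nu_p\,\omega(\tau)+o(1),\qquad0\le\tau\le\hat t .
\end{equation}
For a coordinate $j$ that is not free, the bound on $\dot a$ gives
\[
\sqrt{W_j}|d_j|\le4KAR^{-1/2}\max_i\sqrt{W_i}|d_i|+R^{3K}A\Xi/D .
\]
Since $1/A\le q_i\le1$, these coordinates contribute an $o(1)$ fraction of $d^TQd$. By (ii), it follows that $d^TQd=(1+o(1))P$, where $P=W_p|\phi_p|\nu_p\ge\Lambda^2$ is the power of $p$. Now \eqref{slope} and (A2) give
\[
\psi(\tau)=P\big(\omega(\tau)/|\phi_p|-1+o(1)\big),\qquad0\le\tau\le\hat t .
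\]
Since $\psi$ is nondecreasing and $\psi(\hat t)>\sigma|\psi(0)|$, we have $t<\hat t$. Thus $\big|\omega(t)/|\phi_p|-1\big|\le\sigma+o(1)$, and $t=(1+o(1))/\nu_p$. The claim about the active loads follows from Lemma \ref{direction}.
\end{proof}

In the situation of Lemma \ref{step}, we say that $p$ \emph{lands}. If an active wall has $tr\le-\Omega(\Lambda)$, its new load is below $D^{-2}$, because $\ln D=o(\Lambda)$. Its coordinate then becomes free, and we say that it is \emph{released}.

\subsection{Counting}
\begin{theorem}\label{counter}
Let $K$ be sufficiently large. Consider any sequence of at most $2^K$ admissible steps, started within distance $D^{-2}$ of $z^0$. Then all iterates are regular, and the step sizes sum to $o(1)$. At every iterate $z$, the switches of bit $K$ are low, its clock is free, and
\[
G(z)-\min G\ge(1-o(1))\big(G(z^0)-\min G\big).
\]
\end{theorem}
\begin{proof}
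Write $\omega\asymp w$ if $\omega/w\in[(1-\sigma)/4,4]$. We define two states of a bit $l$.
\begin{itemize}
\item \emph{State 0.} Each switch $j$ is low with load $\asymp h_j$. The clock is free, with $z_{-l}=O(1/\Lambda)$.
\item \emph{State 1.} Each switch is high with load $\asymp1$. The clock is low with load $\asymp1/T_{4l}$.
\end{itemize}
Initially all bits are in state 0. We show that the iterates count in binary.

The forces are computed with the following observation. If no switch of a bit is high, the bit contributes nothing to \eqref{force}. If all three are high and share a value $\chi$ of $\phi_i-q_i$, the bit contributes $\chi U^3$, which affects only its own clock. So if all bits are in state 0 or 1, downward induction gives $\phi_j=b_j$ for every switch. The clock $-l$ then has force $1/T_{4l-2}$ in state 0 and $-1/T_{4l}$ in state 1.

Call an active wall \emph{resting} if its coordinate has the force with which it landed. Call it a \emph{timer} if it is the lower wall of a switch $j$ with force $b_j$. As long as a load stays within a factor 2 of its landing (or initial) value, a resting wall has $|r|=O(1)$ and a timer has $r=-\Theta(1/h_j)$. We verify this proviso below.

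Suppose that all bits are in state 0 or 1, and that the lowest bit in state 0 is $l<K$. The next $3l+2$ steps form an \emph{increment of index $l$}. Throughout it, the forces on the switches of bit $l$ and on all higher bits do not change. In particular, the free clocks of higher bits have speed at most $1/T_{4l+2}$. Except in (c), every active wall is resting or is a timer.

\begin{itemize}
\item[(a)] Only clocks are free, and $-l$ is the leader. It lands high, with $t=(1+o(1))T_{4l-2}$. The timers of the switches $3l-2$ and $3l-1$ have $tr=-\Theta(\Lambda)$, so these two switches are released.

\item[(b)] They have speeds $b_j/q_j$, and $3l-1$ is the leader. It lands high, with $t=(1+o(1))q_{3l-1}$. The switch $3l-2$ moves by $O(1/\Lambda)$.

\item[(c)] Bit $l$ now contributes $U^1$. By downward induction, every switch of a lower bit has $\phi_j-q_j=-\Gamma$. Hence the clock of a lower bit $l'$, which is low, has force
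\[
b_{-l'}+\Gamma\big(b_{-l'}+1/T_{4l'}\big)\ge\Gamma/T_{4l'} .
\]
The clock $-l$, which is high, has force $-\Gamma b_{-l}$. So the active walls of all these coordinates have $r\le-\Omega(\Gamma)$. The leader is $3l-2$. It lands high, with $t=(1+o(1))q_{3l-2}$. Since $\Gamma q_{3l-2}\ge\Lambda^{K-4}\ge\Lambda$, the clock $-l$ and all coordinates of the lower bits are released.

\item[(d)] Bit $l$ now contributes $U^2$, and no lower switch is high. So each lower switch $j$ has force $-h_j$, each lower clock has force $\Lambda$, and the clock $-l$ has force $-1/T_{4l}$. The speeds $h_j/q_j$ are at least $\Lambda^2/T_0$. They grow by a factor of at least $\Lambda$ from $j$ to $j+1$, and so do the powers. Therefore the switches $3l-3,3l-4,\ldots,1$ lead in turn, each having moved by $O(1/\Lambda)$ before its turn. They land low with loads $\asymp h_j$. This takes $3l-3$ steps, whose sizes sum to at most $T_0$.

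\item[(e)] Only clocks are free. Since $1/T_{4l}\ge\Lambda^2$, the leader is $-l$. It lands low, with $t=(1+o(1))T_{4l}$. The lower clocks move by $O(\Lambda T_{4l})=O(1/\Lambda)$. The timer of the switch $3l$ has $tr=-\Theta(\Lambda)$, so this switch is released.

\item[(f)] The switch $3l$ leads and lands high, with $t=(1+o(1))q_{3l}$. Bit $l$ now contributes $U^3$. It is in state 1, and all lower bits are in state 0.
\end{itemize}

It remains to check that the walls and clocks that are waiting do not drift. We do so by induction over the steps. An increment of index $l$ lasts for a time of at most $2T_{4l}$. Between the moment when bit $l$ enters state 0 and its next increment, there are $2^{l-1-l'}$ increments of each index $l'<l$. Their total duration is at most $3T_{4l-4}$. In this time the clock $-l$ moves by $O(\Lambda^{-2})$.

Before the steps that release them, the timers of $3l-2$ and $3l-1$ thus run for at most $3T_{4l-4}$, and the timer of $3l$ runs for at most $2T_{4l-2}$. In each case this time is $O(h_j/\Lambda)$, so the load changes by a factor $1+o(1)$. The whole run lasts for at most $3T_{4K-4}=o(1)$, so the load of a resting wall also changes by a factor $1+o(1)$. These estimates start afresh at each landing and do not accumulate. This proves the proviso, and with it the hypotheses of Lemma \ref{step} at every step.

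There are $2^{K-1}-1$ increments before bit $K$ is reached, and each has at least five steps. This gives more than $2^K$ steps. During them the switches of bit $K$ are low, so $|G(z)|\le A^2R^{3K-3}$. On the other hand, changing the coordinate $3K$ of $z^0$ to $1/2$ shows that $\min G\le-R^{3K}/3$. The last claim follows.
\end{proof}

\begin{corollary}\label{logistic}
For all large $K$, there are a function
\[
L(w)=\tfrac12\|w\|^2+\sum_{i=1}^{8K}\ln\big(1+e^{\alpha_i^Tw+\beta_i}\big),\qquad w\in\mathbb{R}^{4K},
\]
and a starting point, with all entries of magnitude at most $2^{O(K^4)}$, for which Newton's method with rule (W) needs more than $2^K$ iterations to halve $L-\min L$.
\end{corollary}
\begin{proof}
Let $\eta=D^{-20}$, and obtain $G_\eta$ from $G$ by replacing each $e^{u_i}$ with $\eta^{-1}\ln(1+\eta e^{u_i})$. Then $G_\eta\le G$. By \eqref{crude}, the values, gradients, and Hessians of the two functions differ by at most $\eta D^5$ on $\mathcal C$. The Newton direction of $G_\eta$ has norm at most $2D^2$ there. So its Newton steps are admissible for $G$, and Theorem \ref{counter} applies. After completing the square, an affine change of variables turns $\eta G_\eta$ into $L$ plus a constant. Newton's method and rule (W) are invariant under these changes.
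\end{proof}

\section{Lower Bound for Exact and Wolfe Line Searches}\label{embed}
We now turn the counter into an SEB instance. The difficulty is that stage $k$ does not start at a point of our choice. At the larger smoothing parameter of stage $k-1$, each term $e^{u_i}$ becomes $e^{u_i/10}$, and these terms must be in equilibrium at the start of the counter. We arrange this with one more variable and three more terms.

\subsection{Preparing the warm start}
Let $\rho=D^{100}$, $\zeta=(s,z)\in\mathbb{R}^{4K+1}$, and $\zeta^0=(0,z^0)$. Define
\[
G_0(s)=\tfrac12s^2-\rho^2s+\rho e^s+\rho^{-1}\omega_0(s),\qquad\omega_0(s)=e^{\rho^3(s-1)} .
\]
Then $G_0(s)+G(z)=\frac12\zeta^T\bar Q\zeta-\bar b^T\zeta+\sum_{i=1}^{8K+2}e^{u_i(\zeta)}$, where the $u_i$ are affine and $I\preceq\bar Q\preceq DI$. Put
\[
v=\sum_{i=1}^{8K+2}e^{u_i(\zeta^0)/10}\nabla u_i,\qquad u_{8K+3}(\zeta)=-20\ln\rho-\rho^2v^T(\zeta-\zeta^0),
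\]
and
\[
\bar G=G_0+G+e^{u_{8K+3}},\qquad\Phi=\sum_{i=1}^{8K+3}e^{u_i/10}.
\]
The exponential terms of $G$ are at most 1 at $z^0$. Hence the term $\rho e^s$ dominates $v$:
\begin{equation}\label{v}
\|v-(D^{10},0,\ldots,0)\|\le D^2 .
\end{equation}
In particular, $\|\nabla u_i\|\le\rho^3$ for all $i$.

By construction, $\nabla\Phi(\zeta^0)=0$. Within distance $\rho^{-3}$ of $\zeta^0$, each $u_i$ changes by at most 1. The lower walls and the term $\rho e^s$ then give
\begin{equation}\label{Phi}
\nabla^2\Phi(\zeta)\succeq I\qquad\text{for }\|\zeta-\zeta^0\|\le\rho^{-3}.
\end{equation}
We call the last term of $\bar G$ \emph{negligible} at $\zeta$ if $u_{8K+3}(\zeta)\le1-20\ln\rho$. Its gradient and Hessian are then $O(\rho^{-14})$.

\subsection{The points}
Let $\mu=10^{-k}$ with $k\ge CK^4$. We write $O^*(\mu^a)$ for a quantity bounded by $(\rho\ln(1/\mu))^{C_0}\mu^a$, where $C_0$ is an absolute constant. Since $\ln\rho=O(K^4)$, we can choose $C$ so large that each quantity $O^*(\mu^a)$ with $a\ge1/20$ appearing below is at most $\rho^{-20}$.

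Define
\[
w_0(\zeta)=\mu^{1/2}\big(\tfrac12\zeta^T\bar Q\zeta-\bar b^T\zeta\big),\qquad w_i=w_0+u_i+\tfrac12\ln\mu\quad(1\le i\le8K+3).
\]
For $0\le i\le8K+3$, take the two points $(p_i,\pm\xi_i)\in\mathbb{R}^{4K+2}$, where
\begin{equation}\label{points}
p_i=-\mu^{1/4}\bar Q^{-1/2}\nabla w_i(0),\qquad\xi_i=\big(1+2\mu w_i(0)-\|p_i\|^2\big)^{1/2}=1+o(1).
\end{equation}
Parametrize the hyperplane of symmetry by $x(\zeta)=(\mu^{3/4}\bar Q^{1/2}\zeta,0)$. Direct expansion gives
\[
\|x(\zeta)-(p_i,\pm\xi_i)\|^2=1+2\mu w_i(\zeta).
\]
Finally, round $p_i$ and $\xi_i$ to $2k$ decimal places. This changes $w_i$ by an affine function with coefficients $O^*(\mu)$. These points, with zero radii, are our instance.

Let $\bar{\mathcal C}$ be the set where $\|\zeta\|_\infty\le2$ and $e^{u_i}\le\rho^2$ for all $i$. Let $F(\zeta)=\mu^{-3/2}f(x(\zeta);\mu)$.

\begin{lemma}\label{transfer}
For the instance \eqref{points}, the following hold.
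\begin{itemize}
\item[(i)] Stage $k$ starts at a point with $\|\zeta-\zeta^0\|\le\rho^{-3}$.
\item[(ii)] On $\bar{\mathcal C}$, both $\nabla F$ and $\mu^{-3/4}\bar Q^{1/2}\tilde g$ equal $\nabla\bar G+O^*(\mu^{1/2})$.
\item[(iii)] At an iterate $\zeta\in\bar{\mathcal C}$ of stage $k$, the search direction $d$, written in the variable $\zeta$, satisfies $\nabla^2\bar G\,d+\nabla\bar G=O^*(\mu^{3/8})$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\gamma\in\{1,10\}$. On $\bar{\mathcal C}$, the smoothed distance to a point of the $i$th pair, at the parameter $\gamma\mu$, is $1+\mu(w_i+O^*(\mu))$. Here and in the next formula, the error also bounds the first two derivatives in $\zeta$. The partial derivatives of orders one to three of $y\mapsto\ln\sum_ie^{y_i}$ are bounded. Hence
\begin{equation}\label{expand}
f(x(\zeta);\gamma\mu)=\text{const}+\mu w_0+\gamma\mu\ln\Big(1+\mu^{1/(2\gamma)}\sum_{i\ge1}e^{u_i/\gamma}\Big)+O^*(\mu^2).
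\end{equation}

Take $\gamma=10$, and let $F_{10}(\zeta)=f(x(\zeta);10\mu)/(10\mu^{21/20})$. By \eqref{expand}, $\nabla F_{10}=\nabla\Phi+O^*(\mu^{1/20})$ on $\bar{\mathcal C}$. By \eqref{Phi}, the radial derivative of $F_{10}$ is at least $\rho^{-3}/2$ on the sphere $\|\zeta-\zeta^0\|=\rho^{-3}$. By convexity, the same holds everywhere outside this sphere. But \eqref{stop} gives $\nabla F_{10}=O^*(\mu^{7/10})$ at the end of stage $k-1$. This proves (i).

Take $\gamma=1$. By \eqref{expand}, the gradient and Hessian of $F$ differ from those of $\bar G$ by $O^*(\mu^{1/2})$ on $\bar{\mathcal C}$. The pair $i=0$ has total weight $1-o(1)$ and is not omitted. An omitted pair has $e^{u_i}\le\mu^{1/2}$, so the derivatives of its term are $O^*(\mu^{1/2})$. Applying \eqref{expand} to the retained pairs, we get
\[
\mu^{-3/4}\bar Q^{1/2}\tilde g=\nabla\bar G+O^*(\mu^{1/2}),\qquad\bar Q^{1/2}\tilde H\bar Q^{1/2}=\nabla^2\bar G+O^*(\mu^{1/2}).
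\]
This proves (ii). It also shows that the CG residual is at most $\|\tilde g\|^{3/2}=O^*(\mu^{9/8})$. Multiply the residual by $\mu^{-3/4}\bar Q^{1/2}$. Since $\nabla^2\bar G\succeq I$, we obtain first $d=O^*(1)$ and then (iii).
\end{proof}

\subsection{The lower bound}
We can now prove the main result.

\begin{theorem}\label{thmB}
For every $\sigma\in[0,1)$ there are constants $C$ and $K_0$ with the following property. Let $K\ge K_0$, $n=4K+2$, and $k\ge CK^4$. Then there are $4n$ points in $\mathbb{R}^n$, of norm at most 2 and with $2k$ decimal places per coordinate, on which Algorithm \ref{alg} with rule (W) cannot complete stage $k$ in fewer than $2^K$ iterations. During these iterations $f(x)-f^*\ge10^{-2k}$.
\end{theorem}
\begin{proof}
Take the $16K+8=4n$ points \eqref{points}. Consider an iterate $\zeta\in\bar{\mathcal C}$ of stage $k$ at which $z\in\mathcal C$, $\omega_0=O(1)$, and the last term is negligible. Write its direction as $d=(d_s,d_z)$. Then $\|d\|=O(\rho^2)$, and Lemma \ref{transfer}(iii) splits into
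\begin{equation}\label{split}
|G_0''d_s+G_0'|\le\rho^{-10},\qquad\|\nabla^2G\,d_z+\nabla G\|\le\rho^{-10}.
\end{equation}
Here
\[
G_0'=s+\rho e^s+\rho^2(\omega_0-1),\qquad G_0''=1+\rho e^s+\rho^5\omega_0 .
\]
By \eqref{crude}, $\|d_z\|\le2D^2$. The function $\psi(\tau)=\nabla F(\zeta+\tau d)^Td$ is nondecreasing, and rule (W) says that $|\psi(t)|\le\sigma|\psi(0)|$.

\emph{The first step.} By Lemma \ref{transfer}(i), the first point of the stage is of the kind just described, and \eqref{split} gives $d_s=(1+o(1))\rho$. By \eqref{v} we have $v^Td>0$, so the last term stays negligible along the ray. The load $\omega_0$ reaches 3 at $\hat t=(1+o(1))/\rho$. Up to then, $\zeta+\tau d$ stays in $\bar{\mathcal C}$ and $z+\tau d_z$ stays within $D^{-2}$ of $z^0$. Lemma \ref{transfer}(ii) gives
\[
\psi(\tau)=\rho^3\big(\omega_0(s+\tau d_s)-1+o(1)\big),\qquad0\le\tau\le\hat t .
\]
Hence $t<\hat t$. After the step, $\omega_0\in[(1-\sigma)/2,2]$ and $\|z-z^0\|\le D^{-2}$.

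\emph{The next $2^K$ steps.} Suppose that $\omega_0\in[(1-\sigma)/4,4]$ and $z\in\mathcal C$. Then $s=1+o(1)$, so the last term is negligible by \eqref{v}. Now \eqref{split} gives $d_s=O(\rho^{-3})$. Let $\tau\in[0,1]$ be such that $z+\tau d_z\in\mathcal C$. At $\zeta+\tau d$ we still have $\omega_0=O(1)$ and $s=1+o(1)$. So this point lies in $\bar{\mathcal C}$, the last term is negligible there, and $G_0'd_s=O(1/\rho)$. By Lemma \ref{transfer}(ii),
\[
|\psi(\tau)-\nabla G(z+\tau d_z)^Td_z|=O(1/\rho).
\]
Together with \eqref{split}, this shows that the step from $z$ to $z+td_z$ is admissible. It changes $\ln\omega_0$ by $O(t)$. By Theorem \ref{counter}, $z$ remains regular and the step sizes sum to $o(1)$. So the supposition persists, and by induction all these steps are admissible.

\emph{The stage does not end.} At each of these iterates, the clock $-K$ is free and the switches of bit $K$ are low. Hence $\partial\bar G/\partial z_{-K}=-1/T_{4K-2}+O(1)$. Lemma \ref{transfer}(ii) gives $\|\tilde g\|\ge\mu^{3/4}D^{-1/2}>\mu$, so the stopping test fails.

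\emph{The iterates are not accurate.} On $\bar{\mathcal C}$ we have $w_i\le w_0-10$ for $i\ge1$. So the two points $(p_0,\pm\xi_0)$ are farther from $x$ than all others, by at least $9\mu$. The first coordinate of $x-(p_0,0)$ is $\mu^{3/4}(s-\rho^2)+O(\mu^2)$, so $\|x-(p_0,0)\|\ge\mu^{3/4}$. Moving $x$ a distance $\mu$ toward $(p_0,0)$ therefore decreases $f$ by at least $\mu^{7/4}/3\ge\mu^2$.
\end{proof}

With $k=\lceil CK^4\rceil$, both the input length and the number of digits requested are polynomial in $n$, while the number of iterations is at least $2^{(n-2)/4}$.

\section{Conclusions}\label{concl}
We have shown that the log-exponential Newton-CG algorithm for the SEB problem has exponential worst-case complexity in spite of its warm starts. Five balls defeat every descent rule with bounded step sizes, and $4n$ points defeat the exact and strong Wolfe line searches. Both bounds hold for exact gradients and exact Newton directions. So the cause is not the inexact computation introduced in \cite{LDYL}, and the situation differs from that of the CHKS path-following method in \cite{DDLZ}.

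Our instances need very small smoothing parameters, and they do not conflict with the good performance observed at moderate accuracy. Our results also do not cover rules that take unbounded steps while violating the curvature condition (W), or schedules that raise $\mu$ again after lowering it. We do not know whether either device can give a polynomial algorithm.

\end{document}
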